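# SHARP LIMITS ON THE ASYMPTOTIC EFFICIENCY OF MARGIN-VECTOR LOSSES

Claude

*Autonomous unpublished manuscript*

The margin-vector losses of Zou, Zhu and Hastie (2008) recover the Bayes rule and the class probabilities without a likelihood. With two classes one of them, the logit loss, is fully efficient. We determine how much must be lost with $m\ge3$ classes. In a symmetric multinomial logit model with Gaussian features, unpenalized linear fits converge to the Bayes rule for every smooth convex loss with negative slope at zero and at most exponential growth. However, when the Bayes error $R^*$ is small, their large-sample excess error exceeds that of maximum likelihood by a factor of order at least $1/R^*$. For nonincreasing losses the order is at least $(1/R^*)^m$. Both bounds allow the loss to be tuned to the distribution, and both are attained, by the least squares and logit losses respectively. We also consider one-parameter models built on a loss's own inversion formula, and characterize the attainable bounds on the worst-case variance inflation by an integral test.

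**1. Introduction.** Fisher consistency is the usual justification for replacing the misclassification error by a convex loss [Lin (2004)]. Zou, Zhu and Hastie (2008) carried this justification to $m$ classes in a particularly simple way. Each class receives a margin, the margins sum to zero, and a binary loss $\phi$ is applied to the margin of the observed class. For a large family of $\phi$, the population minimizer determines both the Bayes rule and the class probabilities. The construction underlies multicategory GentleBoost, AdaBoost.ML and SAMME [Zhu et al. (2009)]. With two classes the family contains the negative log-likelihood. It is natural to ask whether a good choice of $\phi$ also makes it competitive with the likelihood when $m\ge3$.

Efron (1975) compared classifiers by their excess errors in large samples, and Lee and Wang (2015) applied his criterion to binary margin-based losses. Taheri, Pedarsani and Thrampoulidis (2020) optimized over convex losses in binary models with Gaussian features, and Hsu and Mazumdar (2024) determined how the difficulty of the binary logistic model depends on the signal strength. For margin vectors, the closest negative result that we know is due to Tewari and Bartlett (2007), who showed that the three-class exponential loss is not calibrated when a class probability vanishes. That example does not bound the sampling error when all the probabilities are positive.

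In this paper we prove lower bounds on the sampling error that hold across the family, and we show that they cannot be improved. Our main test case is a symmetric multinomial logit model with Gaussian features, signal strength $\beta$ and Bayes error of order $1/\beta$. We fit linear margin vectors without a penalty, using a convex loss that satisfies mild smoothness and growth conditions. Every such fit is consistent. Its efficiency relative to multinomial logistic regression is at most of order $\beta^{-1}$, and at most of order $\beta^{-m}$ if the loss is nonincreasing. The least squares loss attains the first order. The logit, squared hinge and modified Huber losses attain the second. The exponential loss has the same population minimizer as the multinomial deviance, yet its efficiency is exponentially small in $\beta^2$.

Section 2 reviews margin-vector losses, and Section 3 defines their efficiency. Section 4 contains the lower bounds and the losses that attain them. Section 5 shows that the worst-case loss of efficiency remains unbounded when each $\phi$ is judged in one-parameter models for which it is correctly specified. The remaining proofs are in the Appendix.

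**2. Review of margin-vector losses.** Let $y\in\{1,\ldots,m\}$ be the label, $\mathbf x$ the feature vector and $p_j(\mathbf x)=P(y=j\mid\mathbf x)$. A rule $\delta$ has error $R(\delta)=P(y\ne\delta(\mathbf x))$, and $R^*$ denotes the Bayes error. A *margin vector* is a vector $f$ with $\sum_jf_j=0$. Given $n$ i.i.d. observations, one minimizes

$$\mathrm{EMR}_n(\phi,f)=\frac1n\sum_{i=1}^n\phi(f_{y_i}(\mathbf x_i))\tag{2.1}$$

over a space of margin-vector functions and classifies by $\arg\max_jf_j(\mathbf x)$. All losses are finite and nonnegative on the real line.

Suppose that $\phi'(0)<0$, $\phi''>0$ and all $p_j>0$. Theorem 1 of Zou, Zhu and Hastie (2008) states that $\sum_jp_j\phi(f_j)$ has a unique minimizing margin vector, and that this vector satisfies

$$p_j=\frac{\omega(f_j)}{\sum_l\omega(f_l)},\qquad\omega=-1/\phi'.\tag{2.2}$$

Examples are the exponential loss $e^{-t}$, the logit loss $\log(1+e^{-t})$ and the least squares loss $(1-t)^2$. Their Theorem 2 treats nonincreasing modifications. These include the squared hinge loss $(1-t)_+^2$ and the modified Huber loss, which equals $(1-t)_+^2$ for $t\ge-1$ and $-4t$ otherwise.

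We call a loss *regular* if it is convex, $\phi'(0)<0$, $\phi'$ is locally absolutely continuous, and $\phi''(t)\le Ke^{K|t|}$ almost everywhere for some $K$. All five examples are regular. None of our bounds depends on $K$.

**3. Efficiency of a margin-vector loss.** Let $m\ge3$ and $k=m-1$. The letters $c$ and $C$ denote positive constants that depend only on $m$, and $\asymp$ denotes equality up to such constants. Let $a_1,\ldots,a_m\in\mathbb R^k$ be the unit vertices of a regular simplex, so that

$$\sum_ja_j=0,\qquad\sum_ja_ja_j^T=\frac mkI.$$

We take $\mathbf x\sim N(0,I_k)$, with density $\nu$, and

$$p_j(\mathbf x)=\frac{e^{\beta a_j\cdot\mathbf x}}{Z(\mathbf x)},\qquad Z(\mathbf x)=\sum_le^{\beta a_l\cdot\mathbf x},\qquad\beta\ge1.\tag{3.1}$$

The Bayes rule is $\arg\max_ja_j\cdot\mathbf x$. Let $\hat\delta_\phi$ be the rule obtained by minimizing (2.1) over all margin vectors that are affine in $\mathbf x$. Let $\hat\delta_{\rm ML}$ be the rule obtained by multinomial logistic regression over the same space. Either rule is defined arbitrarily if no minimizer exists, an event whose probability tends to zero.

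Put $u=a_y\cdot\mathbf x$. For a regular $\phi$, let $\rho>0$ solve

$$E[\phi'(\rho u)u]=0,\tag{3.2}$$

and write $\psi(t)=\phi(\rho t)$. Every affine margin vector has a unique representation

$$f_j(\mathbf x)=\rho\,a_j\cdot(\mathbf x+B\mathbf x+b).$$

We use $\theta=(B,b)$ as the parameter, with its Euclidean norm, and identify quadratic forms in $\theta$ with their matrices. Define

$$H(\theta)=E[\psi''(u)\{a_y\cdot(B\mathbf x+b)\}^2],\qquad V(\theta)=E[\psi'(u)^2\{a_y\cdot(B\mathbf x+b)\}^2].$$

Finally, fix a unit vector $\mathbf e\perp a_1$ and let $\tau=\mathbf e\cdot\mathbf x$. With $E_1$ denoting expectation given $y=1$, put

$$h=E_1[\psi''(u)\tau^2],\qquad v=E_1[\psi'(u)^2\tau^2].$$

PROPOSITION 1. *Assume model (3.1).*

(a) *For every regular $\phi$, equation (3.2) has a unique positive solution, and $\theta=0$ is the unique minimizer of the population $\phi$ risk. As $n\to\infty$, $n\{R(\hat\delta_\phi)-R^*\}$ converges in distribution. The mean $\Gamma(\phi)$ of the limit satisfies*

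$$c\beta\,\frac{v}{h^2}\le\Gamma(\phi)\le C\beta\operatorname{tr}(H^{-1}VH^{-1}).\tag{3.3}$$

(b) *The sequence $n\{R(\hat\delta_{\rm ML})-R^*\}$ converges in distribution to a limit with mean $\Gamma_{\rm ML}\asymp1$. Moreover, $R^*\asymp1/\beta$.*

The following criterion is adapted from Efron (1975).

DEFINITION 1. The *efficiency* of $\phi$ in model (3.1) is $\mathrm{Eff}_\beta(\phi)=\Gamma_{\rm ML}/\Gamma(\phi)$.

REMARK 1. The reciprocal of the efficiency is the factor by which the sample must grow for $\hat\delta_\phi$ to match the limiting mean excess error of maximum likelihood. By Fatou's lemma, $\liminf_n nE\{R(\hat\delta_\phi)-R^*\}\ge\Gamma(\phi)$.

REMARK 2. Because of the symmetry of (3.1), every regular loss has the correct decision boundary in the population. Thus the comparison involves no approximation error. For $m=2$ the logit loss is the negative log-likelihood, and its efficiency is one for every $\beta$.

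REMARK 3. The definition concerns the unpenalized minimizer of (2.1) in a fixed linear space, with $n\to\infty$ before $\beta\to\infty$. We make no claim about nonvanishing penalties or early-stopped tree ensembles.

**4. Efficiency of convex margin-vector losses.** The constant in the next theorem does not depend on $\phi$. The loss may therefore be chosen with full knowledge of the distribution.

THEOREM 1. *In model (3.1), with $m\ge3$ and $\beta\ge1$:*

(a) *every regular loss satisfies $\mathrm{Eff}_\beta(\phi)\le C\beta^{-1}$;*

(b) *every nonincreasing regular loss satisfies $\mathrm{Eff}_\beta(\phi)\le C\beta^{-m}$.*

THEOREM 2. *In model (3.1), fix $m\ge3$ and let $\beta\to\infty$. The five standard losses have the following efficiencies.*

| Loss | $\mathrm{Eff}_\beta(\phi)$ |
|---|---|
| Least squares | $\asymp\beta^{-1}$ |
| Logit, squared hinge, modified Huber | $\asymp\beta^{-m}$ |
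| Exponential | $\exp\{-\frac{(m-2)^2}{2(m-1)^2}\beta^2+O(\log\beta)\}$ |

*Consequently, the best efficiency is of exact order $R^*$ among regular losses, and of exact order $(R^*)^m$ among nonincreasing regular losses.*

The reason for the exponent $m$ is geometric. Put $s_j=a_j\cdot\mathbf x$ and $s=\max_js_j$. Since $\sum_js_j=0$, we have $(s-s_j)(s_j+ks)\ge0$. Summing over $j$ gives $s\ge|\mathbf x|/k$, and hence

$$p_j(\mathbf x)\le\exp\{\beta(a_j\cdot\mathbf x-|\mathbf x|/k)\}.\tag{4.1}$$

With two classes, the margins vanish on the decision boundary. With more classes, both competing margins are positive along the boundary, except at the point where all $m$ classes meet. Informally, a nonincreasing loss learns only from observations within distance of order $1/\beta$ of that point. These form a fraction $\beta^{-k}$ of the sample, whereas the likelihood uses a fraction $\beta^{-1}$. Their short distance from the origin costs a further factor $\beta^2$ in estimating the orientation of the boundary.

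The same geometry can be seen at a fixed sample size.

PROPOSITION 2. *In model (3.1) there is a linear margin vector $f$, depending only on $m$, whose rule has error at least $c-R^*$ and which has the following property. With probability at least $1-Cn\beta^{-(m-1)}$, every nonincreasing loss satisfies*

$$\lim_{t\to\infty}\mathrm{EMR}_n(\phi,tf)=\inf\phi.$$

For the squared hinge and modified Huber losses the limit is reached at a finite $t$. Thus, when $\beta$ is large and $n$ is much smaller than $\beta^{m-1}$, some exact minimizer of (2.1) has error bounded away from zero with high probability.

We now prove Theorem 2, one loss at a time. For the first two rows of the table, Theorem 1 leaves only the upper bounds on $\Gamma(\phi)$ to be shown.

4.1. *Least squares loss.* Here $\rho=Eu/Eu^2$. The mean $Eu=\partial_\beta E\log Z$ is positive and increasing in $\beta$, and $(Eu)^2\le Eu^2\le k$. Therefore $\rho\asymp1$ and $V(\theta)\le C|\theta|^2$. On the cone where class $j$ is the Bayes class, $p_j\ge1/m$. These cones do not depend on $\beta$, so $H(\theta)\ge c|\theta|^2$. By (3.3), $\Gamma(\phi)\le C\beta$.

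4.2. *Logit loss, squared hinge loss and modified Huber loss.* Each of these losses has $\phi''\ge c$ near zero and $|\phi'(t)|\le C(1+|t|)e^{-t_+}$. Put $\mathbf z=\beta\mathbf x$, $z_j=a_j\cdot\mathbf z$ and $P_j(\mathbf z)=e^{z_j}/\sum_le^{z_l}$. For $0<s\le1$, the inequality $P_j\le P_j^s$ and (4.1) give

$$e^{-s(z_j)_+}P_j(\mathbf z)\le e^{-s|\mathbf z|/k}.\tag{4.2}$$

We first show that $\rho\asymp\beta$. By (3.2), $\rho/\beta$ is the root of the nondecreasing function

$$G_\beta(\lambda)=\int\phi'(\lambda z_1)z_1P_1(\mathbf z)e^{-|\mathbf z|^2/(2\beta^2)}\,d\mathbf z.$$

By (4.2) and dominated convergence, $G_\beta(\lambda)\to G_\infty(\lambda)$ for each $\lambda>0$, where $G_\infty$ omits the Gaussian factor. As $\lambda\downarrow0$, the part of $G_\infty$ over $z_1>0$ tends to $-\infty$, while the part over $z_1<0$ stays bounded. As $\lambda\to\infty$, the first part tends to zero, while the second is at least $|\phi'(0)|\int_{z_1<0}|z_1|P_1>0$. Hence $\lambda=\rho/\beta$ lies in a fixed compact subset of $(0,\infty)$ for all large $\beta$.

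The same substitution gives

$$H(\theta)=\frac{\lambda^2}{(2\pi)^{k/2}\beta^k}\sum_j\int\phi''(\lambda z_j)\{a_j\cdot(B\mathbf z+\beta b)\}^2P_j(\mathbf z)e^{-|\mathbf z|^2/(2\beta^2)}\,d\mathbf z.$$

Restricting the integrals to a small fixed ball about the origin, we obtain

$$H(\theta)\ge c\beta^{-k}(|B|^2+\beta^2|b|^2).\tag{4.3}$$

The formula for $V$ has $(\phi')^2$ in place of $\phi''$, and (4.2) bounds it by $C\beta^{-k}(|B|^2+\beta^2|b|^2)$. Thus $V\le CH$, and

$$\Gamma(\phi)\le C\beta\operatorname{tr}(H^{-1})\le C\beta^{k+1}=C\beta^m.$$

4.3. *Exponential loss.* Here $\rho=\beta$, because $E[e^{-\beta u}u\mid\mathbf x]=\sum_ja_j\cdot\mathbf x/Z=0$. In particular, (4.3) holds. Put $\alpha=1-1/k$. Since $Z\ge e^{-\beta a_j\cdot\mathbf x/k}$, we have

$$p_j(\mathbf x)e^{-2\beta a_j\cdot\mathbf x}\le e^{-\alpha\beta a_j\cdot\mathbf x}.$$

Therefore $\operatorname{tr}V\le C\beta^4e^{\alpha^2\beta^2/2}$, and (3.3) yields $\Gamma(\phi)\le C\beta^{2k+5}e^{\alpha^2\beta^2/2}$.

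For the reverse inequality, note that

$$h=m\beta^2\int\frac{\tau^2}{Z}\,\nu,\qquad v=m\beta^2\int\frac{\tau^2e^{-\beta a_1\cdot\mathbf x}}{Z}\,\nu.$$

As $Z\ge m$, we have $h\le\beta^2$. On the ball of radius $1/\beta$ about $-\alpha\beta a_1$, the function $e^{-\beta a_1\cdot\mathbf x}\nu/Z$ is at least $ce^{\alpha^2\beta^2/2}$. Hence $v\ge c\beta^{-k}e^{\alpha^2\beta^2/2}$. By (3.3), $\log\Gamma(\phi)=\alpha^2\beta^2/2+O(\log\beta)$. This completes the proof of Theorem 2.

**5. Estimating the class probabilities.** In model (3.1), the inversion formula (2.2) is correctly specified for the exponential loss, but not for a general $\phi$. We now allow each loss its own model. In this section $\phi'(0)<0$ and $\phi''$ is positive and continuous. No growth condition is needed.

A *one-step model* consists of a feature distribution with finite support and two known margin-vector functions $f$ and $g$. We require that $g$ not vanish identically and that $\phi'(f_j(\mathbf x))<0$ for all $j$ and $\mathbf x$. The class probabilities are given by applying (2.2) to $f+\gamma g$, and the true value of $\gamma$ is zero. Minimizing (2.1) over $\gamma$ is the line search of a boosting step.

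DEFINITION 2. For $0<\varepsilon\le1/m$, the *variance inflation* $\Lambda_\phi(\varepsilon)$ is the supremum of the ratio of the asymptotic variance of this estimator to the Cramér–Rao bound. The supremum is over all one-step models whose true class probabilities are all at least $\varepsilon$.

By the delta method, the same ratio applies to each fitted probability whose derivative in $\gamma$ is nonzero. For $m=2$, the logit loss has $\Lambda_\phi\equiv1$.

THEOREM 3. *Let $m\ge3$, and consider losses with $\phi'(0)<0$ and with $\phi''$ positive and continuous.*

(a) *Every such loss satisfies $\int_0^{1/m}\Lambda_\phi(\varepsilon)\,d\varepsilon=\infty$.*

(b) *If $L:(0,1/m]\to[1,\infty)$ is nonincreasing and $\int_0^{1/m}L=\infty$, then some decreasing loss of this kind satisfies $\Lambda_\phi\le2L$.*

For example, an inflation of order at most $1/\{\varepsilon\log(1/\varepsilon)\}$ can be achieved, while one of order at most $1/\{\varepsilon\log^2(1/\varepsilon)\}$ cannot. Unlike Theorem 1, this result concerns a single loss used for all $\varepsilon$.

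**6. Conclusion.** The margin vector extends Fisher consistency from two classes to many, but the efficiency of the logit loss does not extend with it. In model (3.1), the best regular loss has efficiency of order $R^*$, and the best nonincreasing regular loss has efficiency of order $(R^*)^m$. The loss of AdaBoost.ML already attains the latter order, so another nonincreasing regular loss can improve on it only by a constant factor. Correct specification does not give a bounded variance inflation either. It remains open how much of this cost persists for tree ensembles with early stopping.

## APPENDIX: PROOFS

We use the following result of Niemiro (1992). Suppose that a criterion is convex in a finite-dimensional parameter and has finite expectation. Suppose that the expectation has a unique minimizer $\theta^*$, where it is twice differentiable with positive definite Hessian $H$. Suppose also that the gradient of the criterion is square integrable for all parameters near $\theta^*$, with covariance $V$ at $\theta^*$. Then empirical minimizers satisfy $\sqrt n(\hat\theta-\theta^*)\to N(0,H^{-1}VH^{-1})$ in distribution.

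PROOF OF PROPOSITION 1. *Step 1: The population minimizer.* The convex function $\rho\mapsto E\phi(\rho u)$ has derivative $\phi'(0)Eu<0$ at zero. It tends to infinity with $\rho$, because $P(u<0)>0$ and $\phi(t)\ge\max\{0,\phi'(0)t\}$. So (3.2) has a positive solution.

Every permutation of the $a_j$ is induced by an orthogonal map, which preserves the model after relabeling. The maps fixing $a_j$ act on $a_j^\perp$ as the symmetries of a regular simplex. They fix no nonzero vector there, and they preserve only scalar quadratic forms. Hence $y$ is uniform and independent of $u$. Moreover, given $y=j$ and $u$, the vector $\mathbf x-ua_j$ has mean zero, and its covariance is $E_1[\tau^2\mid u]$ times the identity on $a_j^\perp$.

The derivative of the risk at zero in the direction $(B,b)$ is therefore

$$E[\psi'(u)u]\,\frac{\operatorname{tr}B}{k}+E[\psi'(u)]\,\frac1m\sum_ja_j\cdot b=0.$$

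Since $u$ has a density and $\phi$ is regular, dominated convergence shows that the Hessian at zero is $H$. It is positive definite, because $\psi''>0$ on a set of positive measure and the class densities are positive everywhere. By convexity the minimizer is unique, and so is $\rho$. The growth condition gives the required moments, and thus $\sqrt n\hat\theta\to N(0,\Sigma)$ with $\Sigma=H^{-1}VH^{-1}$.

*Step 2: The excess error.* Let $\delta_\theta$ be the rule with parameter $\theta$. Put $a_{jl}=a_j-a_l$ and $\eta_{jl}(\mathbf x)=a_{jl}\cdot(B\mathbf x+b)$. Let $F_{jl}\subset a_{jl}^\perp$ be the face on which classes $j$ and $l$ are both Bayes classes. We claim that $R(\delta_\theta)-R^*=Q(\theta)+o(|\theta|^2)$, where

$$Q(\theta)=\sum_{j<l}\frac{\beta}{2|a_{jl}|}\int_{F_{jl}}\eta_{jl}^2\,p_j\,\nu\,dS\tag{A.1}$$

and $dS$ is surface measure.

Consider parameters $\epsilon\theta_\epsilon$ with $\epsilon\downarrow0$ and $\theta_\epsilon\to\theta$. The excess error is the sum, over ordered pairs $j\ne l$, of the integral of $(p_j-p_l)\nu$ over $\{\delta_0=j,\ \delta_{\epsilon\theta_\epsilon}=l\}$. Substitute $\mathbf x=\mathbf w+\epsilon t\,a_{jl}/|a_{jl}|$ with $\mathbf w\perp a_{jl}$. For small $\epsilon$, on this set,

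$$0\le t\le C(1+|\theta|)(1+|\mathbf w|),\qquad0\le p_j-p_l\le\epsilon\beta|a_{jl}|t,\qquad\nu(\mathbf x)\le\nu(\mathbf w).$$

The indicator of the set converges almost everywhere to that of $\{\mathbf w\in F_{jl},\ 0<|a_{jl}|t<-\eta_{jl}(\mathbf w)\}$, and $(p_j-p_l)/\epsilon\to\beta p_j(\mathbf w)|a_{jl}|t$. After division by $\epsilon^2$, dominated convergence gives (A.1).

It follows that $n\{R(\hat\delta_\phi)-R^*\}$ converges to $Q$ evaluated at a $N(0,\Sigma)$ vector. Thus $\Gamma(\phi)=\operatorname{tr}(Q\Sigma)$. The bound $Q(\theta)\le C\beta|\theta|^2$ gives the upper bound in (3.3).

*Step 3: Rotations.* Since $k\ge2$, we can fix an antisymmetric matrix $B_0$ with $|B_0|=1$. Put $\theta_0=(B_0,0)$. For this parameter, some $\eta_{jl}$ does not vanish identically on $F_{jl}$. Otherwise each $B_0^Ta_{jl}$ would be parallel to $a_{jl}$, hence zero by antisymmetry, and this would force $B_0=0$. As $p_j\ge1/m$ on $F_{jl}$, we get $Q(\theta_0)\ge c\beta$.

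Now $B_0^Ta_j\perp a_j$ for every $j$. The conditional moments in Step 1 give, for the bilinear form of $H$ and every $\theta$,

$$H(\theta_0,\theta)=\frac hm\sum_j(B_0^Ta_j)\cdot(B^Ta_j)=\frac hk\langle\theta_0,\theta\rangle.$$

In the same way $V\theta_0=(v/k)\theta_0$. Therefore $\theta_0$ is an eigenvector of $\Sigma$ with eigenvalue $kv/h^2$, and

$$\Gamma(\phi)\ge\frac{kv}{h^2}\,Q(\theta_0)\ge c\beta\frac{v}{h^2}.$$

*Step 4: Maximum likelihood.* Use the same parametrization with $\rho=\beta$. The Fisher information is

$$J(\theta)=\beta^2\sum_{j<l}E[p_jp_l\eta_{jl}^2],$$

and Step 2 gives $\Gamma_{\rm ML}=\operatorname{tr}(QJ^{-1})$.

Consider the slab of points $\mathbf x=\mathbf w+t\,a_{jl}/|a_{jl}|$ with $\mathbf w\in F_{jl}$ and $|t|\le1/\beta$. There $\min(p_j,p_l)\ge e^{-2}/m$ and $\nu(\mathbf x)\ge e^{-1/2}\nu(\mathbf w)$. Since $\eta_{jl}$ is affine, the average of $\eta_{jl}^2$ at $t$ and $-t$ is at least $\eta_{jl}(\mathbf w)^2$. Hence $J\ge cQ$, so that $\Gamma_{\rm ML}\le C$. The same slab gives $R^*\ge c/\beta$.

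In the other direction, $p_jp_l\le\min(p_j,p_l)\le e^{-\beta|a_{jl}\cdot\mathbf x|}$. This yields $R^*\le C/\beta$ and $J(\theta)\le C\beta|\theta|^2$. Therefore $\Gamma_{\rm ML}\ge cQ(\theta_0)/\beta\ge c$. $\square$

PROOF OF THEOREM 1. By Proposition 1, it suffices to prove $h^2\le Cv$ in part (a) and $h^2\le C\beta^{-k}v$ in part (b). We combine integration by parts with the Cauchy–Schwarz inequality, as in the classical variance bound for location estimators [Huber (1964)]. The additional idea is to integrate along rays from the origin, which do not cross the decision boundary.

Condition on $y=1$. The density of $\mathbf x$ is $mp_1\nu$, and we denote its logarithmic gradient by $\boldsymbol\ell$. Put $D=-\log p_1$ and $\mathcal E=-\sum_jp_j\log p_j\in[0,\log m]$. Then

$$\boldsymbol\ell=\beta\Bigl(a_1-\sum_jp_ja_j\Bigr)-\mathbf x,\qquad|\boldsymbol\ell|\le2\beta+|\mathbf x|,\qquad\mathbf x\cdot\boldsymbol\ell=\mathcal E-D-|\mathbf x|^2.$$

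Write $\mathbf x=ua_1+\mathbf r$. Integration by parts in $u$ gives

$$h=-E_1[\psi'(u)\tau^2\,a_1\cdot\boldsymbol\ell].\tag{A.2}$$

On the $(m-2)$-dimensional space $a_1^\perp$, the fields $\tau^2\mathbf r$ and $\tau\mathbf e$ have divergences $m\tau^2$ and $1$. So, for any measurable $\chi$ of at most exponential growth,

$$E_1[\chi(u)\tau^2(m+\mathbf r\cdot\boldsymbol\ell)]=0,\qquad E_1[\chi(u)(1+\tau\,\mathbf e\cdot\boldsymbol\ell)]=0.\tag{A.3}$$

All boundary terms vanish because of the Gaussian factor. Take $\chi(u)=-\psi'(u)u^{-1}\mathbf 1(u\ge1/\beta)$ in the first identity and add it to (A.2). We obtain

$$h=-E_1[\psi'(u)\tau^2S],\qquad S=\begin{cases}(m+\mathcal E-D-|\mathbf x|^2)/u,&u\ge1/\beta,\\ a_1\cdot\boldsymbol\ell,&u<1/\beta.\end{cases}\tag{A.4}$$

Inequality (4.1) reads $\beta|\mathbf x|\le k(\beta u+D)$. Consequently,

$$|\mathbf x|\le k(1+D)\max(u,1/\beta).\tag{A.5}$$

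For part (a), (A.5) shows that in both cases of (A.4),

$$|\tau S|\le C(1+D)(1+D+|\mathbf x|^2).$$

The conditional density is $me^{-D}\nu$, and $e^{-D}(1+D)^4$ is bounded. Hence $E_1[\tau^2S^2]\le C$. The Cauchy–Schwarz inequality applied to (A.4) gives $h^2\le Cv$.

For part (b), put $w=-\psi'(u)\ge0$ and

$$M=k^2\max_{t\ge0}\,(1+t)^2(m+\log m-t)_+.$$

When $u\ge1/\beta$, (A.4) and (A.5) give the pointwise bound

$$\tau^2S\le\frac{|\mathbf x|^2}{u}(m+\log m-D)_+\le Mu.$$

By (3.2), $E_1[wu]=0$. Since $w\ge0$, it follows that

$$h=E_1[w(\tau^2S-Mu)]\le E_1[w(\tau^2S-Mu)\mathbf 1(u<1/\beta)].$$

The second identity in (A.3), with $\chi=wu\mathbf 1(u<1/\beta)$, turns the right side into

$$E_1[w\tau\,(\tau S+Mu\,\mathbf e\cdot\boldsymbol\ell)\mathbf 1(u<1/\beta)].$$

On $\{u<1/\beta\}$, the factor in parentheses is at most $(M+1)|\mathbf x|(2\beta+|\mathbf x|)$ in absolute value. By (4.1), the conditional density there is at most $Ce^{-\beta|\mathbf x|/k}$. Since $h>0$, the Cauchy–Schwarz inequality yields

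$$h^2\le Cv\int_{\mathbb R^k}|\mathbf x|^2(2\beta+|\mathbf x|)^2e^{-\beta|\mathbf x|/k}\,d\mathbf x\le C\beta^{-k}v.$$

The last step uses the substitution $\mathbf z=\beta\mathbf x$ and the assumption $\beta\ge1$. $\square$

PROOF OF PROPOSITION 2. With $B_0$ as in Step 3, take $f_j(\mathbf x)=a_j\cdot\{\mathbf x+B_0\mathbf x/(2k)\}$. By that step, $f_j\ne f_l$ at some relative interior point of some face $F_{jl}$. Near this point, the rule of $f$ differs from the Bayes rule on an open set that does not depend on $\beta$. Its error is therefore at least $c-R^*$.

If $f_j(\mathbf x)\le0$, then $a_j\cdot\mathbf x\le|\mathbf x|/(2k)$. By (4.1),

$$P(f_y(\mathbf x)\le0)\le mEe^{-\beta|\mathbf x|/(2k)}\le C\beta^{-k}.$$

With probability at least $1-Cn\beta^{-k}$, all the observed margins $f_{y_i}(\mathbf x_i)$ are thus positive. On this event, each term of $\mathrm{EMR}_n(\phi,tf)$ tends to $\inf\phi$. $\square$

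PROOF OF THEOREM 3. In a one-step model, put

$$\xi=\frac{g_y(\mathbf x)}{\omega(f_y(\mathbf x))},\qquad W=\omega'(f_y(\mathbf x)).$$

By (2.2), $E[\xi\mid\mathbf x]=0$. The first two derivatives of the loss at $\gamma=0$ are $-\xi$ and $W\xi^2$, and the likelihood score is $W\xi-E[W\xi\mid\mathbf x]$. The ratio in Definition 2 is therefore

$$\frac{E[\xi^2]\;E[\operatorname{Var}(W\xi\mid\mathbf x)]}{(E[W\xi^2])^2}.\tag{A.6}$$

(a) Let $t_1=\sup\{t:\phi'(t)<0\}\in(0,\infty]$. Because $\phi$ is convex and nonnegative, $\omega(t)\to\infty$ as $t\uparrow t_1$. For $0\le t<t_1$, consider the margin vector $f=(t,\ldots,t,-kt)$. Its smallest class probability is

$$q(t)=\frac{\omega(-kt)}{\omega(-kt)+k\omega(t)},$$

which decreases from $1/m$ to zero.

We mix two directions, as in the classical worst case for least squares [Bloomfield and Watson (1975)]. Take two equally likely feature values, both with this $f$. Let $g$ be proportional to $(1,-1,0,\ldots,0)$ at the first value and to $(1,\ldots,1,-k)$ at the second. Choose the scales so that $E[W\xi^2\mid\mathbf x]=1$ at both.

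At the first value, the score is $\kappa_1\xi$ with $\kappa_1=\omega'(t)$. This uses $m\ge3$. At the second value, the score and $\xi$ are both centered functions of $\mathbf 1(y=m)$. So the score there is $\kappa_2\xi$, where

$$\kappa_2=\frac{E[W\xi^2\mid\mathbf x]}{E[\xi^2\mid\mathbf x]}=(1-q)\,\omega'(-kt)+q\,\omega'(t).$$

The ratio (A.6) equals $(\kappa_1^{-1}+\kappa_2^{-1})(\kappa_1+\kappa_2)/4$, which is at least $\kappa_1/(4\kappa_2)$. Differentiation gives $q'(t)=-(1-q)\kappa_2/\omega(t)$. Hence

$$\int_0^{1/m}\Lambda_\phi(q)\,dq\ge\frac14\int_0^{t_1}(1-q(t))\frac{\omega'(t)}{\omega(t)}\,dt=\infty.$$

(b) We first replace $L$ by a more regular function. Extend it by the value one beyond $1/m$, and put $L_1(s)=\min\{L(s),\max(1,1/s)\}$. Then $L_1$ is nonincreasing and is not integrable at zero. Indeed, either $L_1=L$ near zero, or $\int_0^sL_1\ge sL_1(s)=1$ for arbitrarily small $s$.

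Next put $L_0(s)=s^{-1}\int_s^{2s}L_1$. This function is continuous and nonincreasing, and it lies between $L_1(2s)$ and $L_1(s)$. In particular, it is not integrable at zero, $L_0(1)=1$, and

$$1\le L_0(s)\le\min\{L(s),1/s\},\qquad0<s\le1.$$

Let $N(s)=1+\int_s^1L_0$. Define $\omega$ by

$$N(\omega(t))=e^{-t}\quad(t\le0),\qquad\omega(t)=1+k(e^{t/k}-1)\quad(t\ge0).$$

Because $N(0+)=\infty$, this defines a positive function on the whole line. Its derivative is $N(\omega)/L_0(\omega)$ for $t\le0$ and $e^{t/k}$ for $t\ge0$, so it is positive and continuous. Thus $\phi(t)=\int_t^\infty ds/\omega(s)$ is a decreasing loss of the required kind.

Suppose that all class probabilities are at least $\varepsilon$. Some margin is nonnegative, so (2.2) gives $\omega(f_j)\ge\varepsilon$ for every $j$. Together with the sum-to-zero constraint, this implies

$$-\log N(\varepsilon)\le f_j\le k\log N(\varepsilon).$$

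Therefore $W\le N(\varepsilon)$. For $\varepsilon\le s\le1$ we have $N(\varepsilon)\le N(s)+sL_0(\varepsilon)$, and so

$$\frac{N(\varepsilon)}{L_0(\varepsilon)}\le\frac{N(s)}{L_0(s)}+s\le\frac{2N(s)}{L_0(s)}.$$

This shows that $W\ge N(\varepsilon)/\{2L_0(\varepsilon)\}$ at nonpositive margins. The case $s=1$ covers positive margins, where $W\ge1$.

Finally, $E[\operatorname{Var}(W\xi\mid\mathbf x)]\le E[W^2\xi^2]$. Hence (A.6) is at most $\max W/\min W\le2L_0(\varepsilon)\le2L(\varepsilon)$. $\square$
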